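# Exact rates of convergence of dual-based variables decomposition methods, with an application to total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic dual block methods for minimizing a strongly convex function plus a sum of convex functions, and we determine the order of their error on a fixed instance. For semialgebraic data satisfying a relative interior condition, the dual gap of every run of the dual block proximal gradient method either decreases linearly or has exact order $k^{-\alpha}$ for a rational $\alpha>1$. Suppose instead that the strongly convex term has a Lipschitz gradient and the other terms are Euclidean norms of linear maps. Then the only possible exponents are $2,4/3,8/7,\ldots$, the squared primal error of a sublinear run has the same order as the dual gap, and a finite chain of polyhedral cones gives the slowest rate of each instance. All these exponents occur in isotropic total variation denoising, on explicit integer images and from the zero starting point. For an integer regularization parameter of at most one fiftieth of the gray range, the exponent of a quantized noisy image tends to $1$ in probability as the image grows, although convergence is linear for almost every real-valued image.

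**Keywords:** Dual based methods; Block variables decomposition; Exact rate of convergence; Total variation denoising

## 1. Introduction

### 1.1. The basic setting

Let $\mathbb E$ be a finite dimensional Euclidean space, and consider

$$(\mathrm P)\qquad \min_{x\in\mathbb E}\Big\{f(x)+\sum_{i=1}^m\psi_i(x)\Big\}.$$

The following conditions are in force throughout.

**Assumption 1.**
- $f$ is proper, closed and $\sigma$-strongly convex.
- $\psi_1,\ldots,\psi_m$ are proper, closed and convex.
- The relative interiors of the domains of $f,\psi_1,\ldots,\psi_m$ have a common point.

Problem (P) then has a unique solution $x^*$. The dual objective

$$q(y)=-f^*\Big(-\sum_{i=1}^m y_i\Big)-\sum_{i=1}^m\psi_i^*(y_i)$$

attains its maximum $q_{\rm opt}$ on a nonempty set $Y^*$. We write $H(y)=q_{\rm opt}-q(y)$ for the dual gap.

Beck, Tetruashvili, Vaisbourd and Shemtov [5] studied cyclic dual alternating minimization (DAM-C) and the cyclic dual block proximal gradient method (DBPG-C). They proved

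$$\|x^k-x^*\|^2\le \frac2\sigma H(y^k),\tag{1.1}$$

deduced $O(1/k)$ bounds on the squared primal error, and applied the methods to a three-block decomposition of isotropic total variation (TV) denoising.

These upper bounds leave open how fast the methods actually converge on a given problem, and how much is lost in (1.1). Our aim is to prove two-sided estimates.

We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$. These constants, like those denoted by $c$ and $C$, may depend on the instance and the starting point. Convergence is called *linear* if $H(y^{k+1})\le\vartheta H(y^k)$ for some $\vartheta<1$ and all large $k$. This includes finite termination.

### 1.2. Paper layout

Section 2 recalls the methods and their descent properties. Section 3 establishes a two-sided relation between the dual gap and the distance to the limit, which has two consequences.

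- For semialgebraic data, every run of DBPG-C converges linearly or has $H(y^k)\asymp k^{-\alpha}$ with $\alpha>1$ rational. The same holds for DAM-C if $f$ has a Lipschitz gradient (Theorem 3.4).
- If $f$ has a Lipschitz gradient and the $\psi_i$ are sums of Euclidean norms as in Assumption 2, every run that is not linear satisfies
$$\|x^k-x^*\|^2\asymp H(y^k)\asymp k^{-2^j/(2^j-1)}$$
for an integer $j\ge1$. We identify the largest $j$ that occurs for each instance. This gives a necessary and sufficient condition for linear convergence from all starting points (Theorem 3.5).

Section 4 shows that every $j$ occurs for the TV algorithm of [5] started at zero. Thus the exponent $1$ of [5] is attained by no image, but no larger exponent is valid for all images. We also construct patches that force a large $j$ regardless of the rest of the image, and deduce the result on quantized noisy images.

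### 1.3. Literature review

For $f=\frac12\|\cdot-b\|^2$ and indicator functions $\psi_i$, both methods reduce to Dykstra's algorithm [11]. Linear convergence for polyhedral data is classical [8,15]. The general $O(1/k)$ dual estimates used in [5] include those of [4,12].

Better upper bounds on a fixed instance follow from the Łojasiewicz inequality [1,2]. Wang and Pong [21] computed such bounds for a Dykstra-type method under cone reducibility and a genericity assumption. Hölder error bounds whose exponents are powers of $1/2$ are due to Wang and Pang [20] for convex quadratic systems and to Sturm [18] for linear matrix inequalities. Our chain of cones is a form of the facial reduction behind these results, and our images realize the familiar example of repeated squaring. An error bound alone does not bound the error of a run from below.

Exact rates are known for some alternating projection problems [16]. For gradient flows of real analytic functions, Kurdyka, Mostowski and Parusiński [14] showed that the function value behaves like a rational power of the distance to the limit; see [7] for exact rates and extensions to evolution equations. Section 3.1 borrows from [14] the idea of locating the points where the gradient has a substantial radial component. Here the objective is nonsmooth and extended valued, and the steps are discrete and need not follow the gradient. The proofs therefore use convexity in place of differentiation along a trajectory.

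## 2. Dual-based block descent methods

### 2.1. Methods

Put $x(y)=\nabla f^*(-\sum_i y_i)$, which is a Lipschitz map. An iteration updates the blocks $1,\ldots,m$ in turn and passes through points $y^k=y^{k,0},y^{k,1},\ldots,y^{k,m}=y^{k+1}$.

- **DBPG-C** sets $y_i^{k+1}=\operatorname{prox}_{\sigma\psi_i^*}\big(y_i^k+\sigma x(y^{k,i-1})\big)$. Its primal iterate is $x^k=x(y^k)$.
- **DAM-C** minimizes $H$ exactly over the $i$th block. Its primal iterate is $x^k=x(y^{k,1})$.

*Whenever DAM-C is considered, we assume that $f$ is finite and has a Lipschitz gradient.* A *run* is a sequence generated by either method from some $y^0\in\operatorname{dom}H$. We write

$$h_k=H(y^k),\qquad \Delta_k=\|y^{k+1}-y^k\|.$$

### 2.2. Descent properties

The next two lemmas are variants of standard facts [1,2].

**Lemma 2.1.** *There are $a,\beta>0$, depending only on the instance and the method, such that every run satisfies*

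$$h_k-h_{k+1}\ge a\Delta_k^2,\qquad \|g^{k+1}\|\le\beta\Delta_k\quad\text{for some }g^{k+1}\in\partial H(y^{k+1}).\tag{2.1}$$

**Proof.** A proximal gradient step on block $i$ lowers $H$ by at least $\|y_i^{k+1}-y_i^k\|^2/(2\sigma)$ [3, Lemma 2.3]. If $\nabla f$ is $L_f$-Lipschitz, then $f^*$ is $1/L_f$-strongly convex, so an exact step lowers $H$ by at least $\|y_i^{k+1}-y_i^k\|^2/(2L_f)$.

The set $\partial\psi_i^*(y_i^{k+1})$ contains $x(y^{k,i-1})-(y_i^{k+1}-y_i^k)/\sigma$ in the first case and $x(y^{k,i})$ in the second. Subtracting $x(y^{k+1})$ gives the $i$th block of a subgradient of norm $O(\Delta_k)$. □

**Lemma 2.2.** *Let $0<\gamma\le1/2$ and $s\le t$. If $h_k^{1-\gamma}\le\Lambda\|g^k\|$ for $s<k\le t$, then*

$$\sum_{k=s}^t\Delta_k\le 5\sqrt{h_s/a}+\frac{2\beta\Lambda}{a\gamma}h_s^\gamma .$$

**Proof.** We always have $\Delta_k\le\sqrt{h_k/a}$. Hence the steps with $h_{k+1}\le h_k/2$, together with step $t$, contribute at most $5\sqrt{h_s/a}$. For each remaining step, (2.1) and concavity give

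$$\Delta_k\le\frac{\beta(h_k-h_{k+1})}{a\|g^{k+1}\|}\le\frac{2\beta\Lambda}{a}(h_k-h_{k+1})h_k^{\gamma-1}\le\frac{2\beta\Lambda}{a\gamma}(h_k^\gamma-h_{k+1}^\gamma).$$

Summing proves the claim. □

Both classes of problems studied below satisfy an error bound

$$\operatorname{dist}(y,Y^*)\le C H(y)^\tau\quad\text{whenever }H(y)\le h_0,\tag{2.2}$$

with some $\tau\in(0,1/2]$. Convexity gives $h_k\le\|g^k\|\operatorname{dist}(y^k,Y^*)$, so Lemma 2.2 applies with $\gamma=\tau$. Consequently $h_k\to0$, the run converges to some $y^\infty\in Y^*$, and

$$\sum_k\Delta_k<\infty,\qquad r_k:=\|y^k-y^\infty\|\le Ch_k^\tau .\tag{2.3}$$

## 3. Convergence analysis

### 3.1. The distance–gap relation

This subsection uses only the closedness and convexity of $H$, together with (2.1) and (2.2). Set $\varepsilon=a\tau/(16\beta)$. For a point $y$, write $h=H(y)$ and $r=\|y-y^\infty\|$. Every $g\in\partial H(y)$ satisfies

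$$h\le\langle g,y-y^\infty\rangle\le r\|g\|.\tag{3.1}$$

We call $y$ *radial* if $0<h<\infty$ and $\varepsilon r\|g\|\le h$ for some $g\in\partial H(y)$.

A finite set $\Gamma\subset(0,1/2)$ is called *complete* if there is $K\ge1$ such that every radial point with $r,h\le1/K$ satisfies

$$r\le Kh^{1/2}\qquad\text{or}\qquad K^{-1}\le r/h^\gamma\le K\ \text{ for some }\gamma\in\Gamma.\tag{3.2}$$

If $\Gamma$ is not complete, there is a sequence of radial points along which

$$r,h\to0,\qquad r/h^{1/2}\to\infty,\qquad r/h^\gamma\to0\text{ or }\infty\ \text{ for each }\gamma\in\Gamma.\tag{3.3}$$

**Theorem 3.1** (Distance–gap relation). *Suppose that (2.1) and (2.2) hold and that $\Gamma$ is complete. Then either convergence is linear and $r_k=O(h_k^{1/2})$, or there is $\gamma\in\Gamma$ such that*

$$r_k\asymp h_k^\gamma,\qquad h_k\asymp k^{-1/(1-2\gamma)},\qquad \Delta_k^2=o(h_k).$$

The proof rests on the fact that $r_k/h_k^\gamma$ cannot cross an interval downward without meeting a radial point.

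**Lemma 3.2.** *Let $\tau/2\le\gamma\le1/2$ and $\lambda>0$. Put $\rho_k=r_k/h_k^\gamma$, with $\rho_k=0$ if $h_k=0$. Suppose that*

$$\rho_{k_0}\ge2\lambda,\qquad \lambda h_{k_0}^\gamma\ge10\sqrt{h_{k_0}/a},$$

*and that no radial iterate with $k>k_0$ has $\lambda\le\rho_k<2\lambda$. Then $\rho_k\ge\lambda$ for all $k\ge k_0$.*

**Proof.** Suppose not. Let $t+1$ be the first index after $k_0$ with $\rho_{t+1}<\lambda$, and let $s\le t$ be the last index with $\rho_s\ge2\lambda$. For $s<k\le t$ the iterate is not radial, so $h_k^{1-\gamma}\le2\varepsilon\lambda\|g^k\|$. Lemma 2.2 and $h_s\le h_{k_0}$ give

$$r_s-r_{t+1}\le5\sqrt{h_s/a}+\frac{\tau}{4\gamma}\lambda h_s^\gamma\le\lambda h_s^\gamma .$$

Hence $r_{t+1}\ge\lambda h_s^\gamma>0$. The run has therefore not terminated, and $\rho_{t+1}\ge\lambda$, a contradiction. □

**Proof of Theorem 3.1.** We may assume that all $h_k$ are positive. Let $\gamma$ be the smallest element of $\Gamma$ for which $K^{-1}\le r_k/h_k^\gamma\le K$ infinitely often, and let $\gamma=1/2$ if there is none. By (2.3), $\gamma\ge\tau$. Put $\rho_k=r_k/h_k^\gamma$. By (3.2), all sufficiently late radial iterates have $\rho_k\le K$.

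*Upper bounds.* Suppose that $\rho_k$ is unbounded. Take $\lambda=\max\{2K,10/\sqrt a\}$ and a large $k_0$ with $\rho_{k_0}\ge2\lambda$. Lemma 3.2 gives $\rho_k>K$ for all $k\ge k_0$, so none of these iterates is radial.

Since $r_{k_0}\ge20\sqrt{h_{k_0}/a}$, we can apply the lemma again, with exponent $\tau/2$ and threshold $r_{k_0}/(2h_{k_0}^{\tau/2})$. It gives $r_k\ge ch_k^{\tau/2}$ for all $k\ge k_0$, contradicting (2.3).

Thus $r_k\le Ch_k^\gamma$. By (3.1) and (2.1),

$$h_k-h_{k+1}\ge c\,h_{k+1}^{2-2\gamma}.$$

For $\gamma=1/2$ this is linear convergence. From now on let $\omega=1-2\gamma>0$. If $h_{k+1}\ge h_k/2$, then

$$h_{k+1}^{-\omega}-h_k^{-\omega}\ge\omega h_k^{-1-\omega}(h_k-h_{k+1})\ge c\omega/4 .$$

Otherwise the same difference is at least $(2^\omega-1)h_0^{-\omega}$. Hence $h_k\le Ck^{-1/\omega}$.

*Lower bounds.* We have $\rho_k\ge1/K$ infinitely often. By (3.2), no late radial iterate has $1/(2K)\le\rho_k<1/K$. Lemma 3.2 therefore gives $\rho_k\ge1/(2K)$ for all large $k$, so $r_k\asymp h_k^\gamma$.

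For large $k$, let $s<k$ be the last index with $r_s\ge2r_k$. Then $s\to\infty$ with $k$, and $\Delta_s\le\sqrt{h_s/a}=o(r_s)$. Thus $r_s\le2r_{s+1}\le4r_k$, and so $h_s\le Ch_k$. By the Cauchy–Schwarz inequality,

$$c\,h_k^{2\gamma}\le r_k^2\le\|y^s-y^k\|^2\le kh_s/a\le Ckh_k .$$

This proves $h_k\ge ck^{-1/\omega}$.

*Size of the steps.* For $1\le s\le k$, convexity and (2.1) give

$$h_s-h_{k+1}\le\|g^s\|\,\|y^s-y^{k+1}\|\le\|g^s\|\sqrt{(k+1-s)(h_s-h_{k+1})/a}.$$

It follows that $\Delta_k^2\le C(k+1-s)(h_{s-1}-h_s)$. Divide by $k+1-s$ and sum over $k/2<s\le k$. The result is $\Delta_k^2\log k\le Ch_{\lfloor k/2\rfloor}\le C'h_k$. □

We will verify completeness by means of the following observation.

**Lemma 3.3.** *Let $y_n$ be radial points and let $\kappa\ge2$ be fixed. There are no points $y_n'$ such that $H(y_n')\le H(y_n)$ and*

$$y_n'-y^\infty=\kappa(y_n-y^\infty)+o(\|y_n-y^\infty\|).$$

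**Proof.** Let $g_n$ be the subgradient in the definition of a radial point. By (3.1), such points would give

$$0\ge\langle g_n,y_n'-y_n\rangle\ge(\kappa-1)H(y_n)-o(H(y_n))>0$$

for large $n$. □

### 3.2. Rates of convergence for semialgebraic problems

We use four facts from semialgebraic geometry [6,19].

1. Sets defined by first-order formulas from semialgebraic data are semialgebraic.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
4. (Łojasiewicz inequality.) If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $|v|\le C|u|^\tau$ for some $\tau\in(0,1/2]$.

**Theorem 3.4.** *Let $f,\psi_1,\ldots,\psi_m$ be semialgebraic. Every run either converges linearly or satisfies*

$$H(y^k)\asymp k^{-\alpha},\qquad \|y^k-y^\infty\|\asymp k^{-(\alpha-1)/2}$$

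*for a rational number $\alpha>1$.*

**Proof.** The function $H$ and the graph of $\partial H$ are semialgebraic. We first verify (2.2).

Let $\hat x$ be the common relative interior point in Assumption 1. The recession function of a conjugate is the support function of the domain [17, Theorem 13.3]. Thus $z$ is a recession direction of $H$ exactly when

$$\sup_{x\in\operatorname{dom}f}\Big\langle-\sum_i z_i,x-\hat x\Big\rangle+\sum_i\sup_{x\in\operatorname{dom}\psi_i}\langle z_i,x-\hat x\rangle\le0 .$$

Each supremum is nonnegative, so all of them vanish. Since $\hat x$ is relatively interior, each of the functions being maximized vanishes on the corresponding domain. The recession directions therefore form a subspace $V$. The function $H$ is constant along $V$ and has compact level sets in $V^\perp$. The Łojasiewicz inequality for $t$ and $\operatorname{dist}(y,Y^*)$ on $\{(y,t):y\in V^\perp,\ H(y)\le t\le h_0\}$ gives (2.2).

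By Theorem 3.1, it remains to find a complete set of rational numbers. Let $W$ be the semialgebraic set of pairs $(h,r)$ that come from radial points. Select such a point semialgebraically, and write it as $y^\infty+r\,e(h,r)$ with $\|e(h,r)\|=1$. Membership in $W$ is determined by the signs of finitely many nonzero polynomials in $(h,r)$. Each coordinate $e_i$ satisfies an equation

$$\sum_{\mu,\nu}P_{i\mu\nu}(e_i)\,h^\mu r^\nu=0,\tag{3.4}$$

where the sum is finite and nonempty and the $P_{i\mu\nu}$ are nonzero polynomials in one variable.

Consider all monomials $h^\mu r^\nu$ that occur in the description of $W$ or in (3.4). Let $\Gamma$ consist of the numbers $(\mu'-\mu)/(\nu-\nu')\in(0,1/2)$ formed from pairs of them.

Suppose that $\Gamma$ is not complete, and take $(\tilde h_n,\tilde r_n)\in W$ as in (3.3). Along this sequence the ratio of any two distinct monomials tends to $0$ or $\infty$. The resulting order of the monomials is unchanged if $\tilde r_n$ is multiplied by a fixed $\kappa\ge1$.

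Each polynomial describing $W$ eventually has the sign of its dominant term, so $(\tilde h_n,\kappa\tilde r_n)\in W$ for large $n$. Dividing (3.4) by its dominant monomial shows that every limit point of $e(\tilde h_n,\kappa\tilde r_n)$ lies in a finite set $E$ that does not depend on $\kappa$.

Pass to a subsequence on which these vectors converge for $\kappa=1,2,4,\ldots,2^{|E|}$. Two values of $\kappa$ give the same limit. The two corresponding sequences of radial points have equal values of $H$, and they contradict Lemma 3.3. □

Every rational $\alpha>1$ occurs. Take $\mathbb E=\mathbb R$, $f(x)=x^2/2$, $\psi_1^*(y)=|y|^s/s$ and $\psi_2^*=0$, where $s=2\alpha/(\alpha-1)$. The run from $(1,-1)$ satisfies $y_2^k=-y_1^k$ and $y_1^{k+1}+(y_1^{k+1})^{s-1}=y_1^k$, so $h_k\asymp k^{-\alpha}$.

### 3.3. Rates of convergence for sums of norms

**Assumption 2.**
- $f$ is finite and has a Lipschitz gradient.
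- $\psi_i(x)=\sum_{\ell\in\mathcal L_i}\|B_\ell x\|$, where the $B_\ell$ are linear maps into Euclidean spaces and $\mathcal L_1,\ldots,\mathcal L_m$ partition a finite set $\mathcal L$.
- For each $i$, the map $x\mapsto(B_\ell x)_{\ell\in\mathcal L_i}$ is onto.

The last condition is no restriction for a block with one norm, since the target space can be replaced by the range. The function $f$ need not be semialgebraic.

A dual feasible point has a unique representation $y_i=\sum_{\ell\in\mathcal L_i}B_\ell^Tp_\ell$ with $\|p_\ell\|\le1$. From now on we use $p$ as the dual variable, also in the definitions of $\Delta_k$, $r_k$ and $g^k$. This changes only the constants in (2.1). We write $B^Tp=\sum_\ell B_\ell^Tp_\ell$.

Fix a dual solution $\bar p$, and put

$$A=\{\ell:\|\bar p_\ell\|=1\},\qquad s_\ell(z)=-\langle\bar p_\ell,z_\ell\rangle,\qquad I_0=\{\ell:B_\ell x^*\ne0\}.$$

Optimality gives $\bar p_\ell=B_\ell x^*/\|B_\ell x^*\|$ for $\ell\in I_0$, so $I_0\subseteq A$. For $\ell\in A$, the constraint on $p=\bar p+z$ reads

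$$s_\ell(z)\ge\tfrac12\|z_\ell\|^2.\tag{3.5}$$

The function $f^*$ is strongly convex with a Lipschitz gradient. Expanding it at $-B^T\bar p$ gives, uniformly over feasible $p$,

$$H(p)\asymp\|B^Tz\|^2+\sum_{\ell\in I_0}s_\ell(z),\qquad \|B^Tz\|\asymp\|x(p)-x^*\|.\tag{3.6}$$

The feasible set is compact. Hence (3.6) and the Łojasiewicz inequality give (2.2), with constants independent of the starting point.

Define polyhedral cones $Z_0\supseteq Z_1\supseteq\cdots$ and index sets $I_0\subseteq I_1\subseteq\cdots$ by

$$Z_j=\{z:B^Tz=0,\ z_\ell=0\ (\ell\in I_j),\ s_\ell(z)\ge0\ (\ell\in A)\},$$

$$I_{j+1}=\{\ell\in A:s_\ell\text{ vanishes on }Z_j\}.$$

The *depth* $d$ is the least $j$ with $Z_j=Z_{j+1}$. Clearly $d\le|\mathcal L|$.

The depth does not depend on $\bar p$. To see this, let $\hat p$ lie in the relative interior of the dual solution set, and mark the objects it defines by hats. By strict convexity of the ball, all solutions agree with $\hat p$ on $\hat A$. The vector $w=\hat p-\bar p$ satisfies $B^Tw=0$, vanishes on $\hat A$, and has $s_\ell(w)>0$ on $A\setminus\hat A$. Induction gives $I_j=\hat I_j$ and $\hat Z_j=Z_j+\mathbb Rw$. Conversely, $Z_j$ is cut out of $\hat Z_j$ by the inequalities indexed by $A\setminus\hat A$. The two chains therefore stabilize at the same step.

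For $j\ge0$ let $\gamma_j=2^{-j-1}$, and for $j\ge1$ let $\alpha_j=2^j/(2^j-1)$.

**Theorem 3.5** (Classification of rates). *Let Assumption 2 hold, and let $d$ be the depth.*

*(a) Every run has an index $j\in\{0,\ldots,d\}$ with the following meaning. If $j=0$, convergence is linear and $r_k=O(h_k^{1/2})$. If $j\ge1$, then*

$$\|x^k-x^*\|^2\asymp h_k\asymp k^{-\alpha_j},\qquad r_k\asymp h_k^{\gamma_j}.$$

*(b) Each of the two methods has a run of index $d$. In particular, it converges linearly from every starting point if and only if $Z_0=Z_1$.*

Thus (1.1) loses only a constant factor on every sublinear run. Before proving the theorem, we compare the level sets of $H$ with the cones $Z_j$.

**Lemma 3.6.** *Let $0\le j\le d$.*

*(a) If $\bar p+z$ is feasible, then $\operatorname{dist}(z,Z_j)\le CH(\bar p+z)^{\gamma_j}$.*

*(b) For every sufficiently small $w\in Z_j$ there is a feasible point $\bar p+z'$ with*

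$$\|z'-w\|\le C\|w\|^2,\qquad H(\bar p+z')\le C\|w\|^{1/\gamma_{j+1}}.$$

*If $j=d$, this point can be chosen optimal.*

**Proof.** (a) Hoffman's bound [13] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Let $h=H(\bar p+z)$. By (3.5) and (3.6), $B^Tz$ and the vectors $z_\ell$ with $\ell\in I_0$ are $O(h^{1/2})$. This proves the case $j=0$.

If the claim holds for $j$ and $\ell\in I_{j+1}$, then

$$\|z_\ell\|^2\le2s_\ell(z)\le2\operatorname{dist}(z,Z_j)\le Ch^{\gamma_j}.$$

Hoffman's bound gives the claim for $j+1$.

(b) For $0\le i\le d$, choose $e^i$ in the relative interior of $Z_i$. Define $e^{-1}$ by $e^{-1}_\ell=-\bar p_\ell$ on $A\setminus I_0$ and $e^{-1}_\ell=0$ elsewhere. For each $i\ge-1$, the number $s_\ell(e^i)$ is nonnegative on $A$ and positive on $A\setminus I_{i+1}$. For a large constant $M$, put

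$$t_j=\|w\|,\qquad t_{i-1}=Mt_i^2,\qquad z'=w+\sum_{i=-1}^{j-1}t_ie^i .$$

We assume $M\|w\|\le1$, so that $t_{i-1}\le t_i$.

We have $z'_\ell=0$ on $I_0$. For $\ell\in A\setminus I_0$, let $i\le j$ be the largest index with $\ell\notin I_i$. Then $\|z'_\ell\|\le C_0t_i$ with $C_0$ independent of $M$, whereas

$$s_\ell(z')\ge Mt_i^2\,s_\ell(e^{i-1}).$$

So (3.5) holds if $M$ is large. The constraints outside $A$ hold if $w$ is small.

Finally, $\|z'-w\|\le Ct_{j-1}$ and $B^Tz'=t_{-1}B^Te^{-1}$. By (3.6), the gap is at most $Ct_{-1}^2\le C'\|w\|^{2^{j+2}}$.

If $j=d$, use $z'=w+M\|w\|^2e^d$ instead. It lies in $Z_d=Z_{d+1}$, so it vanishes on $I_{d+1}$. It satisfies (3.5) on $A\setminus I_{d+1}$ for the same reason as above, and its gap is zero. □

**Proof of Theorem 3.5.** (a) Take $\bar p$ to be the limit of the run. We claim that $\Gamma=\{\gamma_1,\ldots,\gamma_d\}$ is complete.

Otherwise, take radial points $\bar p+z_n$ as in (3.3). Let $j\in\{0,\ldots,d\}$ be the largest index for which $r/h^{\gamma_j}\to\infty$. By Lemma 3.6(a), $2z_n$ is within $o(\|z_n\|)$ of $Z_j$. Lemma 3.6(b) then gives feasible points $\bar p+z_n'$ with $z_n'=2z_n+o(\|z_n\|)$. Their gap is zero if $j=d$, and is $O(r^{1/\gamma_{j+1}})=o(h)$ if $j<d$. This contradicts Lemma 3.3.

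Theorem 3.1 now gives all assertions except the primal estimate. In the sublinear case it also shows that $\Delta_k^2$ and $\|g^k\|^2$ are $o(h_k)$.

The vector $B_\ell x(p^k)+g^k_\ell$ is normal to the unit ball at $p_\ell^k$. For $\ell\in I_0$ it tends to $B_\ell x^*\ne0$, so for large $k$

$$p_\ell^k=\frac{B_\ell x(p^k)+g_\ell^k}{\|B_\ell x(p^k)+g_\ell^k\|}.$$

Therefore

$$s_\ell(p^k-\bar p)=\tfrac12\|p^k_\ell-\bar p_\ell\|^2\le C\big(\|x(p^k)-x^*\|^2+\|g^k\|^2\big).$$

By (3.6), $h_k\asymp\|x(p^k)-x^*\|^2$. Since $\|x^k-x(p^k)\|=O(\Delta_k)$, the same holds for $x^k$.

(b) Let $d\ge1$, and take $\bar p$ in the relative interior of the solution set. All solutions then agree with $\bar p$ on $A$. By the last paragraph of the proof of Lemma 3.6, $\bar p+te^d$ is a solution for some $t>0$. Hence $I_{d+1}=A$, and $Z_d$ is the subspace

$$\{z:B^Tz=0,\ z_\ell=0\ (\ell\in A)\}.$$

All solutions lie in $\bar p+Z_d$. Near $\bar p$, the function $H$ is invariant under translations along $Z_d$. The completeness argument in (a) applies at any solution, so (3.2) holds with one constant $K$ at all solutions near $\bar p$.

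Choose $w\in Z_{d-1}\setminus Z_d$, and start from the point that Lemma 3.6(b) associates with $tw$, for small $t>0$. Then $0<h_0\le Ct^{1/\gamma_d}$ and $r_0\ge ct$. Thus $r_0/h_0^{\gamma_d}\ge c_0$, with $c_0>0$ independent of $t$. By (2.3), the limit of the run tends to $\bar p$ as $t\to0$.

Put $\lambda=\frac12\min\{c_0,1/K\}$. For small $t$, the hypotheses of Lemma 3.2 hold with $k_0=0$ and $\gamma=\gamma_d$. Hence $r_k\ge\lambda h_k^{\gamma_d}>0$ for all $k$, which excludes every index below $d$. □

**Remark 3.7.** Let $f=\frac12\|\cdot-b\|^2$. For almost every $b$, zero lies in the relative interior of the subdifferential of the primal objective at $x^*$ [9]. Some dual solution then has $\|p_\ell\|<1$ for all $\ell\notin I_0$. For this solution $A=I_0$, so $d=0$. This recovers generic linear convergence, in the spirit of [21].

## 4. Total variation denoising

### 4.1. The model and its decomposition

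Given an image $b$ and $\theta>0$, the isotropic TV model is

$$\min_x\ \tfrac12\|x-b\|_F^2+\theta\sum_{i,j}\|B_{ij}x\|,\qquad B_{ij}x=(x_{ij}-x_{i+1,j},\ x_{ij}-x_{i,j+1}).$$

A difference is omitted if it involves a pixel outside the image. We call each term, together with its pixels and its downward and rightward edges, a *cell*.

The decomposition of [5] places cell $(i,j)$ in block $1$, $2$ or $3$ when $j-i\equiv0$, $1$ or $2\pmod3$, respectively. Cells in one block have no common pixel, so Assumption 2 holds. With $\sigma=1$, DAM-C and DBPG-C have the same dual iterates. Multiplying $b$ and $\theta$ by a common positive factor only rescales the run.

By Theorem 3.5, the only possible behaviors are linear convergence and $\|x^k-x^*\|^2\asymp k^{-\alpha_j}$, where $j$ is at most the number of pixels. We now show that every $j$ occurs.

**Theorem 4.1.** *Let $\theta=1$ and $J\ge1$, and start from $y^0=0$.*

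*(a) On the $2\times(J+3)$ image*

$$b=\begin{pmatrix}1&0&\cdots&0&-2&2\\-1&0&\cdots&0&0&2\end{pmatrix},\tag{4.1}$$

*which has $J$ zero columns, the run has index exactly $J$.*

*(b) There is a $(J+9)\times(J+8)$ patch with entries in $\{0,\ldots,50\}$ with the following property. Place it along the bottom border of an image, with its first column in a suitable residue class modulo $3$ that depends only on the number of rows. Then the run has index at least $J$, whatever the values of the other pixels.*

In particular, the smallest exponent among images with at most $N$ pixels is $1+2^{-\Theta(N)}$. Part (b) also shows that Remark 3.7 does not describe large quantized images.

**Corollary 4.2.** *Fix positive integers $\theta$ and $L\ge50\theta$, and fix $\pi>0$. Let $b$ be an $N\times N$ image with independent entries, each taking every value in $\{0,\ldots,L\}$ with probability at least $\pi$. There is $c=c(\pi)>0$ such that, with probability tending to $1$ as $N\to\infty$, the run from zero satisfies*

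$$\|x^k-x^*\|^2\asymp k^{-\alpha}\quad\text{with}\quad 1<\alpha\le1+2^{-c\sqrt{\log N}}.$$

**Proof.** Multiply the patch by $\theta$. For $J+10\le N$ it has at least $\lfloor N/(J+10)\rfloor$ disjoint admissible positions. The probability that it appears in none of them is at most

$$\exp\big(-\lfloor N/(J+10)\rfloor\,\pi^{(J+9)^2}\big).$$

This tends to zero for $J=\lfloor c'\sqrt{\log N}\rfloor$ and small $c'>0$. Finally, $\alpha_J\le1+2^{1-J}$. □

The hypothesis covers any clean image with values in $[0,L]$, corrupted by independent Gaussian noise of fixed variance and then rounded and clipped. The corollary is asymptotic in both $N$ and $k$. It gives no useful probability estimate at ordinary image sizes.

### 4.2. Ladders

Let $\theta=1$. We regard the components of $p_{ij}$ as flows from pixel $(i,j)$ downward and to the right, so that

$$x(p)=b+\text{inflow}-\text{outflow}.$$

Immediately after the block containing a cell $\ell$ has been updated, the current image $x$ satisfies

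$$B_\ell x=\mu_\ell p_\ell,\qquad\mu_\ell\ge0,\qquad\mu_\ell=0\ \text{ if }\|p_\ell\|<1.\tag{4.2}$$

Relabel the pixels so that the last two rows are rows $1$ and $2$, and so that cell $(1,1)$ belongs to block $1$. We use the following names for flows:

- $t_j$ goes from $(1,j)$ to $(1,j+1)$;
- $u_j$ goes from $(2,j)$ to $(2,j+1)$;
- $v_j$ goes from $(1,j)$ to $(2,j)$;
- $w_j$ goes from $(0,j)$ to $(1,j)$.

If row $0$ or column $0$ does not exist, we set $w_j\equiv1$ or $u_0\equiv1$, respectively.

Put $n=J+2$ and $S=\{1,2\}\times\{1,\ldots,n\}$. We call $S$ a *ladder* if column $n+1$ exists and the following two conditions hold.

- $x^*$ is constant on $S$ and strictly larger at every pixel adjacent to $S$.
- Some dual solution $\bar p$ has $t_j=1$, $u_j=-1$ and $v_j=0$ for $1\le j<n$, and sends one unit into $S$ along every edge with exactly one end in $S$.

In particular, $t_n=-1$ and $v_n=0$ at $\bar p$.

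**Lemma 4.3.** *Suppose that $S$ is a ladder. Every feasible $p$ differs from $\bar p$ by $O(H(p)^{\gamma_J})$ on all edges that meet $S$. The run from zero has index at least $J$.*

**Proof.** *Step 1: estimates for feasible points.* Let $h=H(p)$. The cells containing the boundary edges of $S$ belong to $I_0$. By (3.5) and (3.6), the flows on these edges, the flow $v_n$ and the image $x(p)$ are all within $O(h^{1/2})$ of their optimal values.

Put $a_j=1-t_j$. Flow balance along row $1$ and feasibility give

$$a_{n-1}=O(h^{1/2}),\qquad a_{j-1}=a_j-v_j+O(h^{1/2}),\qquad v_j^2\le2a_j\qquad(2\le j<n).$$

By induction,

$$|v_{n-i}|+a_{n-i-1}\le Ch^{\gamma_i}\qquad(0\le i\le J).\tag{4.3}$$

Flow balance at $(1,1)$ and along row $2$ bounds $v_1$ and the numbers $1+u_j$ by $Ch^{\gamma_J}$. This proves the first assertion.

*Step 2: an upper bound on one multiplier.* Consider the iteration from $p^k$ to $p^{k+1}$. Let $\mu_j$ and $\nu_j$ be the multipliers in (4.2) of the cells $(1,j)$ and $(2,j)$. They are bounded uniformly in $k$. Flows without a superscript are taken at $p^{k+1}$.

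The images that occur during this iteration differ by $O(\Delta_k)$, and the differences of one image around a square sum to zero. Hence

$$\mu_j(t_j-v_j)+\mu_{j+1}v_{j+1}-\nu_ju_j=O(\Delta_k)\qquad(1\le j<n).$$

For large $k$, Step 1 gives $t_j-v_j\ge1/2$ and $u_j<0$. Thus $\mu_j\le2\mu_{j+1}|v_{j+1}|+C\Delta_k$. Iterating this inequality and using (4.3), we obtain

$$\mu_2\le C\Delta_k+C\prod_{j=3}^n|v_j|\le C\Delta_k+C'h_{k+1}^{1-2^{-J}}.\tag{4.4}$$

If the index were less than $J$, then Theorem 3.5 and (2.3) would make the right-hand side summable over $k$. We show that $\mu_2$ is not summable.

*Step 3: a quantity that stays positive.* Define

$$D=2(1+u_1)+(1-u_0)+(1-t_2)-v_2,$$

and let $D^k$ be its value at $p^k$. Then $D^0\ge3$, and $D^k\to0$ by Step 1. Feasibility implies $v_2\ge-D$.

Let $x',x'',x'''$ be the images after blocks $1,2,3$ of the current iteration. The cells $(1,1)$, $(1,2)$ and $(2,1)$ are updated in this order. By (4.2),

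$$x'_{21}-x'_{12}=\mu_1(t_1-v_1),\qquad x''_{12}-x''_{22}=\mu_2v_2,\qquad x'''_{22}-x'''_{21}=-\nu_1u_1 .$$

Write $\delta$ for the change of a flow during the iteration. Cell $(2,0)$, if present, lies in block $2$. Therefore

$$x''_{12}-x'_{12}=-\delta t_2-\delta v_2,\qquad x'''_{22}-x''_{22}=\delta u_1,\qquad x'_{21}-x'''_{21}=\delta u_1-\delta u_0 .$$

The left-hand sides in these two displays have the same sum. This gives the exact identity

$$D^{k+1}-D^k=\mu_1(t_1-v_1)+\mu_2v_2-\nu_1u_1.\tag{4.5}$$

Next, $x^*_{21}=x^*_{12}$, so flow balance at these two pixels gives

$$x'_{21}-x'_{12}=-(t_1-v_1)+1-D^k+(1+u_1^k)+(1-w_2^k).$$

The last two terms are nonnegative. Hence $(1+\mu_1)(t_1-v_1)\ge1-D^k$, and so

$$\mu_1(t_1-v_1)\ge\min\{0,1-D^k\}.$$

If $u_1\le0$, then (4.5) and $v_2\ge-D^{k+1}$ yield $(1+\mu_2)D^{k+1}\ge\min\{D^k,1\}$. If $u_1>0$, then feasibility gives $D^{k+1}\ge3-\sqrt2>1$. In both cases,

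$$\min\{D^{k+1},1\}\ge\frac{\min\{D^k,1\}}{1+\mu_2}.$$

Since $D^0\ge3$ and $D^k\to0$, the sum of $\mu_2$ over all iterations is infinite. Together with (4.4), this shows that the index is at least $J$. □

### 4.3. Proof of Theorem 4.1

**(a)** Take the ladder flow on $S$, with $t_n=u_n=-1$ and $v_n=v_{n+1}=0$. For the image (4.1), it gives $x(p)=0$ on $S$ and $x(p)=1$ in the last column. Condition (4.2) holds at every cell, so this flow is optimal and $S$ is a ladder. By Lemma 4.3, the index is at least $J$.

The only edge that does not meet $S$ carries $v_{n+1}$, which is $O(H(p)^{1/2})$ by flow balance. Hence the dual solution is unique and $r_k\le Ch_k^{\gamma_J}$. By Theorem 3.5, the index is at most $J$.

**(b)** We surround the ladder by a region on which $x^*$ is exactly constant, whatever the outside data. Put $T=n+3$ and

$$R=\{-T,\ldots,2\}\times\{-1,\ldots,n+2\},\qquad Q=R\setminus S.$$

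The patch is $\{-T-1,\ldots,2\}\times\{-2,\ldots,n+3\}$, and its pixels outside $R$ form the *frame*. Its position is admissible if cell $(1,1)$ lies in block $1$.

Define a reference flow on the edges meeting $R$ as follows. It is the ladder flow on the edges meeting $S$, it is zero on edges inside $Q$, and it carries one unit from the frame into $R$ along each connecting edge. On $R$, choose $b$ so that this flow produces the value $4$ on $S$ and $6$ on $Q$. These entries of $b$ are integers between $0$ and $10$. On the frame, put $b=50$.

Let $x^*$ be the solution for any image containing the patch. Each pixel has at most four edges, so $46\le x^*\le54$ on the frame. For $\xi\in[5,6]$, let $\tilde x$ equal $4$ on $S$, $\xi$ on $Q$, and $x^*$ outside $R$. We will choose $\xi$ and a flow that certify $\tilde x=x^*$.

On every cell meeting both $R$ and the frame, set $p_\ell=B_\ell\tilde x/\|B_\ell\tilde x\|$. On the right side of $R$ this is the reference flow. On the top and left sides, the normal difference is at least $40$ and the tangential difference is at most $8$. Each connecting edge $e$ on these two sides therefore carries $1-\eta_e(\xi)$ into $R$, where

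$$0\le\eta_e(\xi)\le\eta:=0.02 .$$

There are $2T+4\le3T$ such edges, and $|Q|\ge T^2$. By the intermediate value theorem, we can choose $\xi$ so that

$$|Q|(6-\xi)=\sum_e\eta_e(\xi).$$

Keep the reference flow on the cells contained in $R$. In addition, for each $e$, send $\eta_e/|Q|$ from every pixel of $Q$ to the endpoint $z_e\in Q$ of $e$. The resulting image on $R$ is $\tilde x$. It remains to route the additional flow through cells contained in $Q$, where $B_\ell\tilde x=0$ and the reference flow vanishes, without violating the constraints.

Let $\Sigma=\{-T,\ldots,-1\}\times\{-1,\ldots,n+1\}$, a square of side $T$. Join each $z\in Q$ to a pixel $P(z)\in\Sigma$ as follows. If $z\in\Sigma$, let $P(z)=z$. Otherwise, first step left if $z$ lies in column $0$ or $n+2$, and then move up until $\Sigma$ is reached. These paths, and the edges of $\Sigma$, use only cells contained in $Q$. The map $P$ is at most $8$-to-one, and at most four edges $e$ share a value of $P(z_e)$.

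Route the flow from $z$ to $z_e$ in four portions:

1. from $z$ to $P(z)$;
2. inside $\Sigma$, parallel to the side of $R$ through which $e$ enters;
3. perpendicular to that side, ending at $P(z_e)$;
4. from $P(z_e)$ to $z_e$.

A given edge occurs in portions 1 and 2 for at most $8T$ pixels $z$. This contributes a load of at most $8T\cdot3T\eta/T^2=24\eta$. It occurs in portions 3 and 4 for at most four edges $e$, which contributes at most $4\eta$. The total is at most $0.56<1/\sqrt2$, so all constraints hold.

We now have flow balance on $R$, and condition (4.2) for $\tilde x$ on every cell meeting $R$. These are the optimality conditions of the primal problem with the pixels outside $R$ frozen at $x^*$. By uniqueness of its minimizer, $\tilde x=x^*$.

On cells meeting both $R$ and the frame, $B_\ell x^*\ne0$, so our flow agrees there with every dual solution. It therefore extends to a dual solution of the whole problem. Hence $S$ is a ladder, and Lemma 4.3 completes the proof. □
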